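# Refining Confidence Factors from Inverse-Polynomially Accurate Estimates Takes Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knowledge base refinement, certainty factors, gradualness, smoothed analysis, nonlinear least squares, polynomial systems.

## Abstract

Refining the rule strengths of a MYCIN-like system is NP-Hard even when good estimates are available. We show that this hardness does not survive a random perturbation of the strengths. Let the strengths be independent with densities at most φ, let the estimates be within a distance δ of them, and let the cases have numerical outputs. With probability 1−η, a polynomial-time algorithm finds strengths whose Euclidean error is at most 1+γ times the best error within δ of the estimates, plus 2^(−b). It moves the estimates by O(δ/γ). The rule base may be any acyclic one built from MIN, MAX and probabilistic sum, and the outputs of the cases may be chosen by an adversary. The admissible δ is inverse polynomial in the size of the rule base, the number of cases, b, φ, 1/γ and 1/η. Under a restriction on conjunctive premises, only the logarithm of the number of cases enters.

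The method is general. The same guarantee holds for *every* polynomial map in n variables given by a circuit of formal degree d, with δ of order γ²η/(n³dφ) up to a logarithm. This radius does not depend on the number of equations, the precision, or the rank and condition number of the Jacobian. A similar result holds for binary Bayesian networks of bounded treewidth.

## 1. Introduction

Suppose that a physician has written a few hundred diagnostic rules and attached a strength to each. The strengths are nearly right. A file of solved cases shows that they are not quite right, and some entries in the file are themselves mistaken. Can a program finish the job?

Valtorta [18] showed that in the worst case it cannot do so efficiently, unless P = NP. Refinement is NP-Hard for very shallow rule bases, even with good estimates. He also found a tractable case: in a MIN/MAX tree, estimates that predict the winner of every MIN and MAX reduce the problem to linear programming. With MYCIN's probabilistic sum, however, knowing the winners leaves the problem NP-Hard. He therefore left open why refinement succeeds in experiments, and whether it can be efficient in the average case.

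This paper gives a positive answer to the second question in the setting of smoothed analysis (Spielman and Teng [16]). An adversary chooses the rule base, the cases and the estimates. Only the strengths are perturbed. If the estimates are accurate to a sufficiently small inverse polynomial, the cases can be fitted to exponential precision in polynomial time. Roughly speaking, the expert supplies logarithmically many digits per rule, and the program does the rest.

One might expect to prove this by showing that a perturbed problem is well conditioned, and then applying Newton's method. That approach fails. The map (θ₁,θ₂) ↦ (θ₁, θ₁² + 2^(−L)θ₂) has condition number of order 2^L everywhere in the unit square. Rule bases with redundant rules or nearly identical cases are also singular or badly conditioned, whatever their strengths.

We prove instead that near a typical point the *graph* of the map is almost flat, however the outputs are scaled against the parameters. We take this property as a formal version of Rada's gradualness [14], and we show that it suffices for efficient refinement.

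Section 2 describes the model. Section 3 shows that gradualness is typical and gives the algorithm. Section 4 applies it to polynomial systems and belief networks, and section 5 to rule bases. Section 6 gives two NP-Hardness results that delimit the positive ones. The last section discusses related work and open problems.

## 2. A model of rule bases, cases and estimates

We use the rule bases of (Valtorta [18]). Propositions are either *inputs* or *derived*. Rule i has a nonempty set of propositions as its *premise*, a derived proposition as its conclusion, and a *strength* θ_i in [0,1]. Its *contribution* is θ_i z_i, where z_i is the minimum certainty factor (CF) in the premise. Each derived proposition integrates the contributions of the rules that conclude it. It uses either MAX or the probabilistic sum x ⊕ x′ = x + x′ − xx′.

The inference net is acyclic, and its depth and fan-out are unrestricted. There are n rules. The *size* N is n plus the total number of premise members.

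A *case* assigns rational CFs in [0,1] to the inputs, names a derived proposition, and gives a desired CF for it. The assignment and the name form the *input part* of the case. The input parts of m cases define a map F: [0,1]ⁿ → R^m from strengths to computed CFs. The desired CFs form a vector y.

A rule base has *private premises* if every premise with two or more members consists either of inputs only, or of derived propositions that occur in no other premise. The trees used in the reductions of [18] have this shape. So does any acyclic rule base in which each premise member has a weight of its own, since a weight is a one-premise rule.

Norms are Euclidean and logarithms are natural. The following problem makes sense for any continuous map F.

**Problem name:** Local Refinement (LR).

**Problem instance:** A description of F; a rational vector y; a rational estimate a in [0,1]ⁿ; rationals δ and γ in (0,1); a positive integer b in unary.

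**Question:** Let OPT be the minimum of ‖F(θ)−y‖ over θ in [0,1]ⁿ with ‖θ−a‖ ≤ δ. Find a rational p in [0,1]ⁿ such that

‖p−a‖ ≤ 40δ/γ and ‖F(p)−y‖ ≤ (1+γ) OPT + 2^(−b).

A random vector θ\* is *φ-smooth* if its coordinates are independent, lie in [0,1], and have densities at most φ. For example, each coordinate may be uniform on an arbitrary interval of length 1/φ.

The learning protocol has three steps. First F, δ, γ and b are fixed. Next a φ-smooth θ\* is drawn. Finally an adversary who sees θ\* chooses any a with ‖a−θ\*‖ ≤ δ, and any y. The algorithm is told φ and η, but not θ\* or its distribution. It *solves LR with probability 1−η* if, with at least that probability over θ\*, it succeeds against all such choices.

In particular, if y = F(θ\*) + e for an arbitrary noise vector e, the error after refinement is at most (1+γ)‖e‖ + 2^(−b). One may also take a to be a rounding of θ\*, so that the randomness lies in the estimate.

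## 3. Gradualness

B(x,R) denotes an open ball in Cⁿ. All holomorphic maps below take real values at real points. For such a map F, with Jacobian F′, and a *scale* λ > 0, define

K_λ(z)v = (F′(z)v, λv).

Let T_λ(z) be the range of K_λ(z). It is the tangent space of the graph {(F(z), λz)}, and it has dimension n whatever the rank of F′.

The *gap* between two subspaces of equal dimension is the operator norm of the difference of their orthogonal projections. It equals the largest distance from a unit vector of one subspace to the other subspace. It also equals the sine of the largest principal angle (Golub and Van Loan [7]).

F is *ε-gradual on a ball at scale λ* if the gap between T_λ(z) and T_λ(z′) is at most ε for all z and z′ in the ball.

### 3.1. Gradualness is typical

Cut each axis of [0,1]ⁿ into q equal intervals. The resulting cubes are called *cells*. The lemmas of this subsection allow a different map on each cell. Throughout, θ\* is φ-smooth and 0 < ε, ρ ≤ 1.

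**Lemma 1.** Attach to each cell a vector of real polynomials of degree at most D, and let G be the one attached to the cell of θ\*. Except with probability 3nqDφρ log(6/ρ),

‖G(z) − G(θ\*)‖ ≤ ε‖G(θ\*)‖ for all z in B(θ\*, ερ/3).

**Proof**

First let g be a nonzero vector of real polynomials in one variable, of degree at most D. We claim that there are at most D real numbers r_l such that

‖g(x+h)‖ ≤ ‖g(x)‖ ∏_l (1 + |h|/|x−r_l|)  (1)

for all complex h and all real x other than the r_l.

The polynomial ‖g(x)‖² is nonnegative on the real line. It therefore equals |π(x)|² there, for a polynomial π that has the degree of g and has its zeros ζ_l in the closed lower half-plane. The rational map g/π has norm 1 on the real line, has no poles in the closed upper half-plane, and is bounded at infinity. By the maximum principle, ‖g‖ ≤ |π| in that half-plane. Factoring π gives (1) for Im h ≥ 0, with r_l = Re ζ_l. Conjugation gives the other case.

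Now let G_α(x) be the Taylor coefficients at x of the map attached to the cell of x. Cells whose map is identically zero can be ignored. Put

M_i(x)² = Σ ρ^(2|α|) ‖G_α(x)‖²,

where α ranges over the multi-indices supported on the first i coordinates. Thus M₀ = ‖G‖, which is positive almost everywhere.

Fix all coordinates but x_i. On each of the q intervals, the vectors ρ^|α| G_α that make up M_(i−1) form one polynomial vector g(x_i), with ‖g‖ = M_(i−1). By Parseval's identity, M_i² is the mean of ‖g(x_i+h)‖² over the circle |h| = ρ. Hence (1) gives

0 ≤ log(M_i/M_(i−1)) ≤ Σ_l log(1 + ρ/|x_i−r_l|).

The integral of one summand over [0,1] is at most 2∫₀¹ log(1+ρ/x) dx ≤ 2ρ log(6/ρ). Summing over roots, intervals and coordinates gives

E log(M_n/M₀) ≤ 2nqDφρ log(6/ρ).

By Markov's inequality, M_n ≤ 2M₀ at θ\*, except with the stated probability. In that event, for ‖h‖ ≤ ερ/3, the Cauchy-Schwarz inequality gives

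‖G(θ\*+h) − G(θ\*)‖² ≤ (M_n² − M₀²) Σ_(k≥1) (‖h‖/ρ)^(2k) ≤ 3M₀² ε²/8.

(End of proof.)

**Lemma 2.** Attach to each cell a polynomial map of degree at most d. Except with probability 3n³qdφρ log(6/ρ), the map attached to the cell of θ\* is ε-gradual on B(θ\*, ερ/6) at every scale.

**Proof**

For each k = 1,…,n, apply Lemma 1 to the vector of all k×k minors of the Jacobian, with D = nd and with ε/2 in place of ε. Suppose that all n conclusions hold.

Let ω(z) be the vector of n×n minors of K_λ(z). Up to signs, its entries are the k×k minors of the Jacobian multiplied by λ^(n−k), for k = 0,…,n. Therefore ‖ω(z)−ω(θ\*)‖ ≤ (ε/2)‖ω(θ\*)‖ throughout the ball, for all λ at once. The angle between the complex lines through ω(z) and ω(θ\*) thus has sine at most ε/2.

By the Cauchy-Binet formula, the cosine of this angle is the product of the cosines of the principal angles between T_λ(z) and T_λ(θ\*). So the gap between these spaces is at most ε/2. The triangle inequality completes the argument.

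(End of proof.)

Deep rule bases have exponential degree, so we also need a version for bounded holomorphic maps.

**Lemma 3.** Attach to each cell, with center c, a holomorphic map of norm at most 2^s on B(c, 8√n/q), where s ≥ 1. Let η and λ₀ be in (0,1). There is a radius

R ≥ 1/poly(n, q, s, φ, 1/η, 1/ε, log(2/λ₀)), with R ≤ 1/q,

for which the following holds with probability at least 1−η. The real points of B(θ\*,R) lie in the cell of θ\*, and the map of that cell is ε-gradual on B(θ\*,R) at every scale λ ≥ λ₀.

**Proof**

Truncate each Taylor series about c at degree d. By Cauchy's estimates, the remainder has norm at most 2^(s−d) on B(c, 4√n/q), and its Jacobian has norm at most q2^(s−d) on B(c, 2√n/q). Take the least d for which this last bound is at most ελ₀/4.

Since ‖K_λv‖ ≥ λ‖v‖, truncation moves each T_λ(z) in the smaller ball by a gap of at most ε/4, for λ ≥ λ₀. Apply Lemma 2 to the truncations, with ε/2 in place of ε and with an inverse-polynomial ρ that gives failure probability at most η/2.

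Set R = min(ερ/12, η/(4nqφ)). Then B(θ\*,R) lies in B(c, 2√n/q), and θ\* is within R of the boundary of its cell with probability at most η/2.

(End of proof.)

### 3.2. Gradualness makes refinement efficient

Let 0 < ε ≤ 1/20, 0 < δ < 1, Δ = δ/ε and B = B(a, 40Δ). Let λ₀ ≤ 1 be a power of two. Suppose that F is given by a straight-line program with rational constants and the four arithmetic operations. Suppose also that, on B, all intermediate values and ‖F′‖ are at most 2^s, and all divisors are at least 2^(−s) in modulus.

The algorithm is as follows.

1. Choose a power of two λ₁ ≥ 2^s + ‖F(a)−y‖/Δ, of polynomial length. Set p = a and ξ = λ₀δ/(2λ₁).

2. For λ = λ₁, λ₁/2, …, λ₀, perform the following round. Put

   E(z) = F′(a)ᵀ(F(z)−y) + λ²(z−a).

   Let z(t) be the power series with z(0) = p and E(z(t)) = (1−t)E(p). Replace p by a rational point within ξ of z(1), and record it.

The arithmetic uses a fixed polynomial number of digits and series terms. The algorithm stops early on overflow or on a singular linear system.

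The *λ-length* of a piecewise smooth path π is ∫‖K_λ(π(t))π′(t)‖ dt. It is nondecreasing in λ.

**Lemma 4.** The algorithm runs in time polynomial in the input length, s and log(1/λ₀). Suppose that F is ε-gradual on B at all scales λ ≥ λ₀. Let θ be any real point with ‖θ−a‖ ≤ δ, and put ν = ‖F(θ)−y‖. Then there are a recorded point p and a scale λ ≥ λ₀ such that

(a) ‖p−a‖ ≤ 2Δ;

(b) ‖F(p)−y‖ ≤ (1+4ε)ν + 3λ₀;

(c) θ and p are joined by a real path in B of λ-length at most 2ν + 3λ₀.

**Proof**

Call a round *admissible* if ν ≤ λΔ. The first round is admissible, because ν ≤ ‖F(a)−y‖ + 2^s δ. The admissible rounds therefore form a nonempty initial segment. We maintain the following invariant at the start of each of them:

‖p−a‖ ≤ 2Δ, and a real path in B of λ-length at most 4λΔ joins θ to p.

In the first round the straight segment from θ to a is such a path.

*A chart around θ.* Fix an admissible round. Let H(z) = (F(z)−y, λ(z−a)), let Π be the orthogonal projection on T_λ(a), and let G = ΠH. Put

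β = ‖H(θ)‖ ≤ ν + λδ ≤ 1.05λΔ.

For z in B and ζ = K_λ(z)v, gradualness gives

‖(I−Π)ζ‖ ≤ ε‖ζ‖ and λ‖v‖ ≤ ‖ζ‖ ≤ 1.01‖Πζ‖.  (2)

So G: B → T_λ(a) is locally invertible, and ‖G′(z)⁻¹‖ ≤ 1.01/λ.

Let W be the ball of radius 30λΔ about G(θ) in T_λ(a). For x in W, consider the differential equation

dz/dt = G′(z)⁻¹(x − G(θ)), z(0) = θ.

Its speed is less than 31Δ, so the solution stays in a compact part of B up to time 1. Call the endpoint Ψ(x). The map Ψ is holomorphic, is real at real points, and satisfies G(Ψ(x)) = x. It is (1.01/λ)-Lipschitz.

The image under G of the path in the invariant stays within 4λΔ of G(θ). Lifts of a path through a local homeomorphism are determined by their starting point. Hence p = Ψ(G(p)). Also ‖G(p)‖ ≤ 5.05λΔ.

*The series.* For |t| ≤ 4, the point (1−t)G(p) is within 24.2λΔ of G(θ). So z(t) = Ψ((1−t)G(p)) is holomorphic there, and ‖z(t)−p‖ ≤ 21Δ. Since E = K_λ(a)ᵀG, this curve solves the equation in step 2.

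The n singular values of K_λ(a) are at least λ, so (2) gives ‖E′(p)⁻¹‖ ≤ 1.01/λ². The series solution is therefore unique. Its coefficients satisfy ‖z_k‖ ≤ 21Δ·4^(−k) for k ≥ 1, and z(1) = Ψ(0).

*The new point.* The real path Ψ((1−t)G(θ)), for 0 ≤ t ≤ 1, joins θ directly to Ψ(0). By (2), its λ-length is at most 1.01‖G(θ)‖, and (I−Π)H changes along it by at most ε times that length. Since ΠH vanishes at Ψ(0), the Cauchy-Schwarz inequality gives

‖H(Ψ(0))‖ ≤ ‖(I−Π)H(θ)‖ + 1.01ε‖ΠH(θ)‖ ≤ (1+ε)β.

The segment from Ψ(0) to the recorded point has λ-length at most 2λ₁ξ = λ₀δ. The new p therefore satisfies (a), has error at most (1+ε)β + λ₀, and is joined to θ by a path of λ-length at most

1.01β + λ₀δ ≤ 2λΔ.

This restores the invariant for the scale λ/2.

In the last admissible round, either λ = λ₀ or λΔ < 2ν. In both cases β ≤ (1+2ε)ν + λ₀, which gives (b) and (c).

*Cost.* There are polynomially many rounds, and O(log(Δ/ξ)) terms suffice in each. The coefficients are determined by E′(p)z₁ = −E(p) and, for k ≥ 2, by

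E′(p)z_k = −(coefficient of t^k in E(z₀ + z₁t + … + z_(k−1)t^(k−1))).

The right side is obtained by running the program on truncated series. The Jacobians are obtained in the same way.

In an admissible round, each truncated curve stays within 9Δ of a for |t| ≤ 1. By Cauchy's estimate, the series coefficients of every program variable are then at most 2^s. Divisors and ‖E′(p)⁻¹‖ have been bounded above. Each arithmetic operation or linear solve thus amplifies absolute errors by at most 2^poly. There are polynomially many such steps, so polynomially many digits give accuracy ξ.

(End of proof.)

From now on, ε = γ/20 and λ₀ = 2^(−b−3). To answer an instance of LR, we keep the recorded points of [0,1]ⁿ that are within 2Δ = 40δ/γ of a. We evaluate their errors to within λ₀ and return the best. This choice loses at most 2λ₀.

## 4. Polynomial systems and belief networks

Consider first a map given by a division-free arithmetic circuit with rational constants. Its *formal degree* is obtained by giving degree 1 to variables and constants, adding degrees at products, and taking the maximum at sums and differences.

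**Theorem 1.** There is an absolute constant c₀ > 0 with the following property. Let F be given by a circuit of formal degree at most d in n variables, and let

δ ≤ c₀ γ²η / (n³dφ log(2ndφ/η)).

Then a deterministic algorithm solves LR with probability 1−η, in time polynomial in d and the input length.

*Remark:* The bound on δ involves neither m, nor b, nor the coefficients of F. The system may be overdetermined, underdetermined, or singular everywhere.

**Proof**

Take q = 1, and let ρ be a small constant times η/(n³dφ log(2ndφ/η)). By Lemma 2, except with probability η/2, F is ε-gradual on B(θ\*, ερ/6) at all scales. Except with probability 2nφρ ≤ η/2, the real points of this ball lie in [0,1]ⁿ.

If δ ≤ ε²ρ/246, the ball contains B(a, 40Δ). The values and derivatives of the circuit on it are at most 2^s, with s polynomial in d and the input length. Apply Lemma 4 to a point θ that attains OPT. The returned point has error at most (1+4ε)OPT + 5λ₀.

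(End of proof.)

Valtorta [18, section 6.3] also raised the refinement of belief networks. Consider a Bayesian network with binary variables. The parameters θ₁,…,θ_n are the probabilities that a variable is true, one for each configuration of its parents. The input part of a case is a query Pr(h | e), where h and e are partial assignments.

**Theorem 2.** For binary Bayesian networks of bounded treewidth, a deterministic polynomial-time algorithm solves LR with probability 1−η whenever δ ≤ 1/Q(n, log m, b, φ, 1/γ, 1/η). Here Q is a fixed polynomial.

**Proof**

Variable elimination computes Pr(h,e) and Pr(e) with polynomially many additions and multiplications. Each intermediate value is a sum of at most 2ⁿ products of at most n factors θ_i or 1−θ_i.

Let κ = η/(8nφ) and q = ⌈32n^(3/2)/κ⌉. Except with probability η/2, the cell of θ\* lies in [κ,1−κ]ⁿ. Let c be the center of such a cell. On B(c, κ/(4n)), which contains B(c, 8√n/q), each factor has relative change at most 1/(4n) from its value at c. Each product, and hence each sum of products, has relative change less than 1/3.

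On this ball, therefore, |Pr(e)| ≥ κⁿ/2, and each query is holomorphic with modulus at most 2. Apply Lemma 3 with failure probability η/2, attaching the zero map to the other cells. If δ ≤ εR/41, then B(θ\*,R) contains B(a, 40Δ), and Lemma 4 applies as in Theorem 1.

(End of proof.)

## 5. Rule bases

The map defined by a rule base is only piecewise polynomial. The algorithm will set aside the cases whose winners are in doubt and refine on the others. In general, we make δ small enough that no case is in doubt. With private premises we allow doubtful cases, and we prove that fitting the other cases fits them too.

**Theorem 3.** There are a polynomial Q and a deterministic polynomial-time algorithm that solves LR with probability 1−η, for acyclic rule bases of any depth, in each of the following situations.

(A) δ ≤ 1/Q(N, m, b, φ, 1/γ, 1/η).

(B) The rule base has private premises, and δ ≤ 1/Q(N, log m, b, φ, 1/γ, 1/η).

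**Proof**

We first simplify the net separately for each case. Whether a CF or a contribution is zero does not depend on θ in (0,1)ⁿ, so we delete those that are. In each premise we keep only one smallest input. We drop that input too if its CF is 1 and the premise has another member. All quantities still compared by a MIN or MAX now lie in (0,1). We compare them through their *logits*, ℓ(x) = log(x/(1−x)).

A *selection* u for a case is made by walking backward from its named proposition:

- At a probabilistic sum, follow all the rules.
- At a MAX, follow one rule, the *winner*, and *reject* the others.
- At a premise, follow one member, the *winner*, and *reject* the others.

Deleting the rejected rules and rejected premise occurrences gives the *reduced net* of u. In it, the named proposition computes a polynomial f_u(θ). A case has at most 2^N selections. A case whose output is identically zero is given one selection, with f_u = 0 and nothing rejected.

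The *lead* over a rejected rule is ℓ(winner) − ℓ(rejected contribution). The lead over a rejected premise member is ℓ(member) − ℓ(winner). Both are calculated from the CFs of the reduced net. The *margin* μ(u,θ) is the least lead, or +∞ if nothing is rejected.

If μ(u,θ) ≥ 0, induction along the net shows that the reduced and full nets agree at θ. In particular, f_u(θ) is the output of the case. Selecting true winners always gives such a u. At most one selection per case has positive margin at a given point.

Let κ = η/(16nφ), and call a cell *interior* if it lies in [κ,1−κ]ⁿ. The integer q ≥ 16N√n/κ will be chosen later. Put

w = 2N²/(κ²q) and r = 7w.

**Lemma 5.** Let C be an interior cell with center c.

(a) On B(c, κ/(2N)), every intermediate value in the computation of f_u has modulus at most 4.

(b) Every finite margin varies by at most 2w over C.

*Proof of Lemma 5.* Let x and x′ be in (0,1], and replace them by x(1+α) and x′(1+α′), with α and α′ complex. The relative change in x ⊕ x′ is

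[x(1−x′)α + x′(1−x)α′ − xx′αα′] / (x ⊕ x′).  (3)

This is a convex combination of α, α′ and −αα′. So ⊕ does not increase the largest relative change, as long as that change is at most 1. On the ball in (a), each strength has relative change at most 1/(2N). Every CF, contribution and partial probabilistic sum then has relative change at most (1+1/(2N))^N − 1 < 1, and so has modulus at most 2. This proves (a).

For (b), note that MIN, MAX and ⊕ are monotone. Multiplying all their arguments by t in (0,1] multiplies the result by at least t; for ⊕ this follows from (3). Over C, each log θ_i varies by at most τ = 1/(κq). Hence the logarithm of any CF or contribution varies by at most Nτ.

A contribution x is at most 1−κ, so log(1−x) varies by at most Nτ/κ. For a derived CF X, log(1−X) is a sum or a minimum of at most N such terms. Each logit therefore varies by at most Nτ + N²τ/κ ≤ w. (End of proof of Lemma 5.)

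To an interior cell with center c we attach two sets of selections.

- U consists of those with μ(u,c) ≥ −2w. It contains every selection whose margin is nonnegative somewhere in the cell.
- S is computed by evaluating each case at c and selecting the apparent winners. The selection is kept if its margin, computed to within w/4, exceeds 3.5w. Thus S contains every u with μ(u,c) > 4w, and only selections with μ(u,c) > 3w.

All compared values at c are at distance at least 2^(−poly) from 0 and 1, so S is computed in polynomial time. It does not depend on y, or on the position of a within the cell.

A case is *safe* if it has a selection u in S. By Lemma 5(b), its output equals f_u on the whole cell. For a set A of selections, write F_A = (f_u) for u in A.

**Lemma 6.** Except with probability 2rφmN³, every case has a selection of margin at least r at θ\*.

*Proof of Lemma 6.* There are at most mN² pairs X, Y that are compared by a MIN or MAX in some case. Consider one such pair in the full net. If X and Y are contributions, then Y does not depend on the strength of X's rule. If they are premise members, at least one is derived. Let X be the later derived one in a topological order. Then Y does not depend on the strengths of the rules that conclude X. In both situations the premise values z_i of these rules do not depend on those strengths either. Fix all other strengths.

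For a contribution, ∂ℓ(θ_i z_i)/∂θ_i ≥ 1. Its logit is therefore within r of ℓ(Y) with probability at most 2rφ. If X is a MAX, it equals one of at most N contributions. If X is a probabilistic sum, then

∂ℓ(X)/∂θ_i = z_i / ((1−θ_i z_i)X) ≥ z_i / Σ_k θ_k z_k,  (4)

which is at least 1/N for the rule with the largest z_i. In every situation, |ℓ(X)−ℓ(Y)| < r has probability at most 2rφN. A union bound finishes the argument. (End of proof of Lemma 6.)

The next lemma avoids the union bound over cases. Put Γ = n log(1 + mn8^N/λ₀²).

**Lemma 7.** Suppose that premises are private and r ≤ κ. Except with probability 4nrφΓ/ε², if the cell of θ\* is interior, then for all v

‖F′_(U∖S)(θ\*)v‖² ≤ 2ε² (‖F′_S(θ\*)v‖² + λ₀²‖v‖²).  (5)

*Proof of Lemma 7.* Given shifts σ₁,…,σ_n, subject each selection to one test per rejected item.

- A rejected rule i passes if exp(σ_i)θ_i z_i is at most the winning contribution.
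- A rejected premise member P passes if its CF is at least that of the winner, after the strength of each rule i that concludes P is replaced by min(1, exp(−σ_i)θ_i).

The values z_i and the winners' values are taken from the reduced net, without shifts. By privacy and the initial simplification, P is derived. Call a selection *weak* if it passes all tests when every shift is −r, and *strong* if it passes them when every shift is r.

Multiplying a contribution by exp(r) raises its logit by at least r, provided that it stays below 1. The same holds for a derived CF when all its rules have their strengths multiplied by exp(r) and these stay below 1. For MAX this is immediate. For ⊕ it holds because (4) gives Σθ_i ∂ℓ(X)/∂θ_i ≥ 1.

So in an interior cell, strong selections have margin at least r, and selections of margin at least −r are weak. By Lemma 5(b), at θ\* we have

strong ⊆ S ⊆ U ⊆ weak.  (6)

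For a set A of selections, define the potential

Φ(A) = log det(λ₀²I + Σ_(u∈A) ∇f_u ∇f_uᵀ),

with gradients taken at θ\*. On [0,1]ⁿ, each partial derivative of f_u is at most 2^N in absolute value, by counting paths in the net. There are at most m2^N selections. Hence all values of Φ lie in a fixed interval of length Γ. We also use the standard submodularity of log det: adding further positive semidefinite terms can only reduce the drop in Φ caused by removing given terms.

Rule k can enter a test in two roles. It can be a rejected rule, or it can conclude a rejected premise member. In either role, *θ_k affects neither f_u nor any other test of u*. In the first role the rule has been deleted from the reduced net. In the second role, privacy implies that its conclusion is not reached by the backward walk and feeds nothing in the reduced net.

Pass from the weak selections to the strong ones in 2n steps. Each step raises σ_k from −r to r for one rule k in one role.

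Consider one step, and fix all strengths except θ_k = exp(t). Let V be the set of selections in which k has that role and which pass all their other tests with the current shifts. Neither V nor the gradients of its members depend on t. The remaining test is monotone in a single quantity τ, which is t+σ_k in the first role and t−σ_k in the second.

Let ψ(τ) be the potential of the members of V that pass. Then ψ is monotone, with total variation at most Γ. The step removes only members of V. By submodularity, it lowers the potential of the whole passing set by at most |ψ(t+r)−ψ(t−r)|. The integral of this quantity over t is at most 2rΓ, and t has density at most φ. Summing over the steps gives

E[Φ(weak) − Φ(strong)] ≤ 4nrφΓ.

By Markov's inequality, the difference is at most ε², except with the stated probability. Write M and M+M′ for the matrices in Φ(strong) and Φ(weak). Then det(I + M⁻¹M′) ≤ exp(ε²). The eigenvalues of M⁻¹M′ are nonnegative, so each is at most exp(ε²)−1 ≤ 2ε². Together with (6), this gives (5). (End of proof of Lemma 7.)

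We now choose the parameters. Take q large enough that r ≤ κ and that the failure probability is at most η/4 in Lemma 6, for (A), or in Lemma 7, for (B). In each situation, a q that is polynomial in the stated quantities suffices. The cell of θ\* is interior except with probability 4nφκ = η/4.

By Lemma 5(a), Lemma 3 applies to the maps F_S and to the maps F_U, with s = O(N + log m). We attach the zero map to cells that are not interior, and allow failure probability η/4 in each application. Let R be the resulting radius, and require δ ≤ εR/41. This is the bound 1/Q in the theorem.

With probability at least 1−η, none of the four failures occurs. Then a lies in the cell of θ\*, so the algorithm can find the cell and compute S. Moreover, B(θ\*,R) contains B(a, 40Δ). Run the algorithm of section 3.2 on F_S and the desired outputs of the safe cases. Make the final choice among the recorded points using the error on all cases.

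*Situation (A).* By Lemmas 6 and 5(b), every case is safe. Thus F = F_S on the cell, and Lemma 4 gives the result.

*Situation (B).* Let λ ≥ λ₀. By (5), a unit vector in the space T_λ(θ\*) of F_U has norm at most √2 ε on the coordinates U∖S. By gradualness of F_U, the corresponding bound at any z in B(θ\*,R) is (1+√2)ε. Since ε ≤ 1/20, it follows that

‖F′_(U∖S)(z)v‖ ≤ 3ε ‖(F′_S(z)v, λv)‖.  (7)

Let θ attain OPT. Let ν and ν′ be its errors on the safe and unsafe cases, so that ν² + ν′² = OPT². Lemma 4 supplies a recorded point p whose error on the safe cases is at most (1+4ε)ν + 3λ₀. It also supplies a real path from θ to p, inside the cell, whose λ-length for F_S is at most 2ν + 3λ₀.

Along this path, the output of an unsafe case is Lipschitz. At each time it equals f_u for one of that case's selections u in U∖S. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence (7) bounds the derivative of the whole vector of unsafe outputs, almost everywhere. Integrating, the error of p on the unsafe cases is at most ν′ + 3ε(2ν + 3λ₀).

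By the triangle inequality in the plane, the total error of p is at most (1+10ε)OPT + 4λ₀. The final choice adds at most 2λ₀, so the returned point solves LR.

(End of proof.)

Dempster's rule acts as the probabilistic sum in these nets (Valtorta [18, Theorem 3]), so Theorem 3 covers that integrator as well.

## 6. Two NP-Hard refinement problems

Accurate estimates alone do not make LR tractable, and neither does perturbation alone. Part (a) below rescales Valtorta's reduction, to confirm that the slack allowed in LR does not remove the difficulty.

**Theorem 4.** Fix γ = 1/2.

(a) In the worst case, LR is NP-Hard for MIN/MAX rule bases of depth two with private premises, even with δ = 2^(−N).

(b) For circuits of formal degree 2d, where d > 7√n is polynomially bounded, LR with δ ≥ 7√n/d is NP-Hard whatever the estimate a.

**Proof**

(a) Take an instance of Monotone 3-Satisfiability (Garey and Johnson [6]) with k variables. For i = 0,…,k, use a rule from input x_i to P with strength s_i, and a rule from input x′_i to P′ with strength s′_i. Both P and P′ integrate by MAX. One more rule concludes O from P and P′. All estimates are 1/2. Let ξ = δ/(2k).

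In the following cases, the listed inputs are 1 and the others are 0.

- Input x₀ must give P = 1/2, and input x′₀ must give P′ = 1/2.
- For each i = 0,…,k, inputs x_i and x′_i must give O = 1/4.
- The inputs x_i of a positive clause must give P = 1/2+ξ.
- The inputs x′_i of a negative clause must give P′ = 1/2+ξ.

If the formula is satisfiable, add ξ to s_i for true variables and to s′_i for false ones. This shows that OPT = 0.

Conversely, suppose that some strengths have error at most ξ/100. The first two kinds of cases force min(s_i, s′_i) < 1/2+ξ/2 for all i. Declaring variable i true when s_i > 1/2+ξ/2 then satisfies every clause. It suffices to choose b with 2^(−b) ≤ ξ/100.

(b) Let c₁,…,c_n be an instance of Partition [6], and let t_d be the Chebyshev polynomial of degree d. Take

F(θ) = (t_d(θ₁)², …, t_d(θ_n)², Σ c_i t_d(θ_i)) and y = (1,…,1,0).

Every point of [0,1] is within 2π/d of a point of [0,1] where t_d = 1, and of one where t_d = −1. So OPT = 0 for every a if a partition exists. Conversely, if p has error less than 1/(1+Σ|c_i|), the signs of the numbers t_d(p_i) give a partition.

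(End of proof.)

Part (b) applies in particular to a randomly drawn estimate. Unless NP = RP, the dependence of the radius on d in Theorem 1 is therefore optimal up to the logarithm and a polynomial factor in n.

## 7. Conclusions

### 7.1. Related work

#### 7.1.1. Refinement of knowledge bases

The model, the worst-case results and the idea of reading winners off the estimates are due to Valtorta [18]. Rada [14] proposed gradualness as an explanation of successful refinement. Mahoney and Mooney [11] refine certainty factors by a form of back-propagation and evaluate it experimentally. Greiner, Grove and Schuurmans [8] prove that fitting the tables of a Bayesian network to labeled queries is hard in the worst case.

#### 7.1.2. Nonlinear equations and least squares

Classical convergence radii for Newton's method depend on the inverse or pseudo-inverse of the Jacobian (Smale [15]; Dedieu and Kim [5]). Lower bounds on its singular values also appear in recent smoothed analysis of the Gauss-Newton method (Cortild and Cartis [4, section 3.10]). Bürgisser and Cucker [3] need no estimate, but they perturb all coefficients of a square complex system. Here the map is arbitrary and remains unperturbed. We know of no earlier polynomial-time result for arbitrary polynomial maps with a radius that is independent of conditioning.

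The surface {(F(z), λz)} is the *model graph* of Transtrum, Machta and Sethna [17]. They observed that in many ill-conditioned models the curvature due to the parametrization dominates the extrinsic curvature, and they used this to accelerate the Levenberg-Marquardt method. Lemma 2 can be read as a rigorous local counterpart of their observation. Decreasing the regularization from round to round is a known device (Bakushinskii [1]), and the chart in Lemma 4 comes from the classical path-lifting argument (Ortega and Rheinboldt [13]).

#### 7.1.3. Probabilistic tools

The relative stability of a polynomial near a Gaussian random point was developed by Kane [9], by O'Donnell, Servedio and Tan [12], and by Kelley and Meka [10, Lemma 1.6]. Lemma 1 is a variant for bounded densities and complex neighborhoods. The new step is its application to all minors of the Jacobian, which controls every scale at once.

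Lemma 6 is a winner-gap argument of the kind used by Beier and Vöcking [2], whose bounded-density model we follow. The log-determinant potential in Lemma 7 is familiar from online regression.

### 7.2. Summary of results

Given smooth parameters, numerical outputs and a sufficiently accurate inverse-polynomial estimate, LR is solvable in polynomial time with probability 1−η. This holds for circuits of polynomial formal degree, for binary Bayesian networks of bounded treewidth, and for acyclic rule bases of any depth. No assumption is made on conditioning, identifiability, the distribution of the cases, or the noise.

In this setting both MAX and the probabilistic sum are tractable, although they differ in the worst case when winners are known. With private premises, the estimates need not predict the winners of every case.

### 7.3. Directions for future work

The polynomials in Theorems 2 and 3 are large, and the estimates must be much more accurate than the width 1/φ of the perturbation. Our results therefore do not show that the estimates of actual experts are good enough. The correct power of n in Theorem 1 is also open.

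We do not know whether the dependence of the radius on b can be removed from Theorems 2 and 3, or whether part (B) of Theorem 3 holds without private premises. Finally, the algorithm relies on numerical outputs. Cases that record only a class give inequalities, and their smoothed complexity, with a radius independent of their number, remains to be determined.
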